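# On the divergence of affine invariant line search methods with short memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider deterministic affine invariant descent methods in $\mathbb R^n$ with exact line searches. They may use all derivatives of the objective function at the current iterate and store any number of scalars. If such a method stores at most $n-2$ vectors, then it fails on a convex function with Lipschitz continuous gradient and compact level sets. If it also makes progress uniformly over all strictly convex quadratics, then it converges to a non-stationary point of a $C^\infty$ strictly convex function, whose Hessian is positive definite at every other point. The bound $n-2$ is sharp in both statements.

**Mathematical subject classification:** 90C25, 90C30, 65K05.

**Key words:** line search methods, affine invariance, limited memory, convergence.

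## 1 Introduction

Three things are commonly asked of a line search method: it should not depend on the coordinates, it should need little memory, and it should converge on smooth convex functions with compact level sets. Each of the classical methods gives up one of them. Steepest descent depends on the coordinates. The BFGS method is affine invariant and converges under the Wolfe conditions [14], but it stores a full matrix. Newton's method is affine invariant and carries nothing from one iteration to the next, but it can fail on a strictly convex function [7]. We show that this conflict is shared by a large class of methods, and we find the exact amount of memory at which it ends.

Following Mascarenhas [9], we treat a method for minimizing $f:\mathbb R^n\to\mathbb R$, $n\ge2$, as a dynamical system:

$$d_k=D(f,x_k,e_k),\qquad x_{k+1}=x_k+\alpha_kd_k,\qquad e_{k+1}=E(f,x_k,e_k,\alpha_k). \tag{1}$$

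All line searches in this work are exact, that is, $\alpha_k$ minimizes $f(x_k+\alpha d_k)$. For convex $f$ this means that $\nabla f(x_{k+1})^td_k=0$. The *memory*

$$e=(a_1,\dots,a_p;\ b_1,\dots,b_q;\ c)$$

contains $p$ *primal vectors*, such as steps, $q$ *dual vectors*, such as gradients, and arbitrary scalar data $c$. We say that it stores $p+q$ vectors. An invertible affine map $\Phi(y)=Ty+u$ acts on $e$ by $a_i\mapsto Ta_i$, $b_i\mapsto T^{-t}b_i$ and $c\mapsto c$.

**Definition 1.** An *invariant method* consists of a set of admissible memories, closed under this action, and maps $D$ and $E$ with the following properties.

1. $D(f,x,e)$ and $E(f,x,e,\alpha)$ are defined when $e$ is admissible, $\alpha>0$, $f$ is $C^\infty$ near $x$, $\nabla f(x)\ne0$ and $\nabla^2f(x)$ is positive definite. They depend on $f$ only through its germ at $x$.
2. $\nabla f(x)^tD(f,x,e)<0$, and $E(f,x,e,\alpha)$ is admissible.
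3. For every $\Phi$,
$$D(f\circ\Phi^{-1},\Phi x,\Phi e)=T\,D(f,x,e),\qquad E(f\circ\Phi^{-1},\Phi x,\Phi e,\alpha)=\Phi\, E(f,x,e,\alpha).$$

The maps $D$ and $E$ need not be continuous or computable.

**Definition 2.** A method has *short memory* if each admissible memory satisfies $p+q\le n-2$ or $q\le n-3$, and the initial memory $e_0$ satisfies $p+q\le n-1$.

Every method that stores at most $n-2$ vectors has short memory. So does a method that starts with an empty memory and keeps *all* its past steps, together with $n-3$ dual vectors.

**Definition 3.** A method is *uniform on quadratics* if for each point $x_0$ and admissible memory $e_0$ there are $N\ge1$ and $\theta>0$ such that, on every strictly convex quadratic $Q$,
$$Q(x_0)-Q(x_N)\ge\theta\,\big(Q(x_0)-\min Q\big).$$
A run that reaches the minimizer is understood to stay there.

This says that ill conditioning cannot slow the method down arbitrarily on quadratics, which is the usual reason for wanting affine invariance.

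**Theorem 1.** *Consider an invariant method with short memory that is uniform on quadratics. For every $x_0$ there is a strictly convex $f\in C^\infty(\mathbb R^n)$ with compact level sets such that:*

*(a) the iterates converge to a point $x_*$ with $\nabla f(x_*)\neq0$;*

*(b) $\nabla^2f(y)$ is positive definite for all $y\ne x_*$;*

*(c) for all $k$,*
$$f(x_{k+1})\le f(x_k)+\tfrac12\alpha_k\nabla f(x_k)^td_k. \tag{2}$$

By (c), the exact steps also satisfy the Wolfe conditions for every sufficient decrease parameter up to $1/2$. Without uniformity on quadratics we still obtain failure, on a less smooth function.

**Theorem 2.** *Consider an invariant method with short memory. For every $x_0$ there is a convex $f$, with Lipschitz continuous gradient and compact level sets, such that $f$ is a strictly convex quadratic near each iterate and $\|\nabla f(x_k)\|\ge1/2$ for all $k$.*

Both theorems become false if $n-1$ stored vectors are allowed.

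**Theorem 3.** *There is an invariant method that stores $n-1$ dual vectors and no primal vectors, is uniform on quadratics, and has the following property. If $f$ is convex, with locally Lipschitz continuous gradient and compact level sets, then every infinite run satisfies $f(x_k)\to\min f$ and $\nabla f(x_k)\to0$.*

A run is finite only if it reaches a minimizer, or a point at which the smoothness or the positive definiteness in Definition 1 fails.

Theorem 1 covers, for instance, the following methods.

* Every invariant method that stores no vectors. On a strictly convex quadratic its direction must be Newton's [4], so uniformity is automatic. This includes the Newton, Chebyshev, Halley and affine normal [13] directions, with Newton's direction as a fallback where their formulae give no descent direction.
* Limited memory BFGS with $m\le n-3$ pairs, when the initial matrix at each iteration is the exact inverse Hessian. After $m$ steps on a quadratic, the updates leave that matrix unchanged.
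* Every invariant method with short memory that periodically takes a Newton step, whatever it does in between.

Our starting point is [9], where symmetries are used to make Newton's method and the BFGS method cycle on nonconvex functions that are strictly convex along the search lines. Further examples for particular methods appear in [3, 10, 11], and Diao [5] treats a class of methods on nonconvex functions in the plane. Bolte and Pauwels [2] give many smooth convex examples in which iterates have several accumulation points.

Two works are closest to ours. Jarre and Toint [7] make Newton's method with exact line searches converge to a non-stationary point of a strictly convex $C^2$ function. Dai, Jarre and Lieder [4] show that the symmetries of a quadratic restrict the possible invariant directions. We use the latter idea and, like [7], we adjust the Hessians at the iterates. Building the function in response to the method is the resisting oracle technique of [12]. What is new here is that the method is arbitrary within its class, that it has memory, and that the threshold is exact. The memory lower bounds in [1, 8] are of another kind: they count bits and bound the number of queries needed for nonsmooth problems.

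Section 2 illustrates the argument with Newton's method. Sections 3 and 4 develop the tools for Theorem 1, and section 5 adapts them to Theorem 2. Section 6 describes the method in Theorem 3. The proofs are in the appendix.

Our results do not cover randomized methods, inexact line search rules, or methods that retain a whole Hessian from an earlier iterate. We also do not know whether uniformity on quadratics can be removed from Theorem 1.

## 2 Newton's method

For small $\epsilon>0$, consider the strictly convex quadratic
$$Q(y_1,y_2)=(\epsilon y_1+y_2)+\frac\epsilon2\left(y_2^2+(\epsilon y_1+y_2)^2\right).$$
At the origin its gradient is $(\epsilon,1)$ and Newton's direction is $(-\epsilon^{-2},0)$. One can see that this direction is horizontal without computing it. The function $Q$ is invariant under the oblique reflection
$$(y_1,y_2)\mapsto(y_1+2y_2/\epsilon,\,-y_2),$$
and only horizontal vectors are fixed by this map. Thus every invariant method without memory moves almost orthogonally to the gradient.

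On bounded sets, $Q$ tends to the linear function $y_2$, with all derivatives, as $\epsilon\to0$. This suggests the following plan.

(a) Start with a convex function that is affine near the current iterate.

(b) Bend the affine piece into a quadratic like $Q$, chosen so that its reflection also fixes the memory.

(c) Let the method run until it attempts a long step.

(d) Stop that step early, by flattening the function to a new affine piece, and repeat.

Each round changes the function by $O(\epsilon)$ in any given $C^m$ norm, and a new $\epsilon$ can be chosen in each round.

## 3 Mirrors and troughs

We fix an invariant method with short memory throughout sections 3 to 5.

**Definition 4.** A *mirror* is a pair $(\nu,w)$ of vectors with $\nu^tw=1$. Its reflection is $R=I-2w\nu^t$. It is a mirror *of the memory* $e$ if $\nu^ta_i=0$ and $b_i^tw=0$ for all the vectors in $e$. It is a mirror *of $f$ at $x$* if $f(x+Ry)=f(x+y)$ for all small $y$.

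The initial memory has a mirror. Indeed, the orthogonal complement of the $a_i$ has dimension at least $n-p>q$. It therefore contains a unit vector $\nu$ outside the span of the $b_i$, and we can solve $\nu^tw=1$, $b_i^tw=0$ for $w$.

**Lemma 1.** *If $(\nu,w)$ is a mirror of $e$ and of $f$ at $x$, then $\nu^tD(f,x,e)=0$, and $(\nu,w)$ is a mirror of $E(f,x,e,\alpha)$ for every $\alpha>0$.*

A short memory leaves room to change the mirror.

**Lemma 2.** *Let $(\nu,w)$ be a mirror of an admissible memory $e$, and let $\nu^td=0$. There are vectors $\omega$ and $\xi$ such that*
$$\nu^t\omega=0,\qquad b_i^t\omega=0\ \text{ for all } i,\qquad \xi^t\omega=1,\qquad \xi^tw=0, \tag{3}$$
*and either (A) $\xi^td=0$, or (B) $e$ contains no primal vectors.*

Fix one alternative that holds, and define
$$\begin{aligned}
\nu_\epsilon&=\nu, & w_\epsilon&=w-\omega/\epsilon &&\text{in case (A)},\\
\nu_\epsilon&=\nu-\epsilon\xi, & w_\epsilon&=-\omega/\epsilon &&\text{in case (B)}.
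\end{aligned}$$
Let $g_\epsilon=\nu_\epsilon+\epsilon\xi$, and let $\Pi$ be the orthogonal projection onto $\{\omega,w\}^\perp$. The *troughs* associated with $e$, $(\nu,w)$ and $d$ are the quadratics
$$Q_\epsilon(y)=\nu_\epsilon^ty+\epsilon P_\epsilon(y),\qquad 
P_\epsilon(y)=\xi^ty+\tfrac12\left(\|\Pi y\|^2+(\nu_\epsilon^ty)^2+(g_\epsilon^ty)^2\right). \tag{4}$$
The coefficients of $P_\epsilon$ are polynomials in $\epsilon$, so $P_0$ is also defined.

**Lemma 3.** *For $\epsilon>0$:*

*(a) $\nabla^2P_\epsilon$ is positive definite, $\nabla Q_\epsilon(0)=g_\epsilon$ and $g_\epsilon^td=0$;*

*(b) $(\nu_\epsilon,w_\epsilon)$ is a mirror of $e$, and of $Q_\epsilon$ at every point of the hyperplane $\nu_\epsilon^\perp$.*

*Moreover, $P_0$ is not constant on any segment of positive length in $\nu^\perp$.*

## 4 Traps

A trap records the situation at the beginning of each round of the plan in section 2.

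**Definition 5.** A *trap of length $k$* consists of a convex $F\in C^\infty(\mathbb R^n)$, a compact set $K$, and $k$ iterations of (1) on $F$ starting from $(x_0,e_0)$, such that:

1. $F$ is affine on $K$, and $\nabla^2F$ is positive definite outside $K$;
2. $x_0,\dots,x_{k-1}$ lie outside $K$, and $x_k$ is an interior point of $K$;
3. the $k$ steps satisfy (2) with $f=F$;
4. $e_k$ has a mirror $(\nu,w)$ with $\nu=\nabla F(x_k)$.

We write $\|\cdot\|_{C^m}$ for the supremum over $\mathbb R^n$ of the operator norms of the derivatives of order at most $m$. The main step in the proof of Theorem 1 is that every trap can be prolonged by an arbitrarily small perturbation.

**Lemma 4.** *Suppose the method is uniform on quadratics. Let $(F,K)$ be a trap of length $k$, let $U$ be an open neighborhood of $K$, and let $m\in\mathbb N$ and $\eta>0$. There is a trap $(\widetilde F,\widetilde K)$ of length $\widetilde k>k$, with the same first $k$ iterations, such that*
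$$\widetilde F=F\ \text{ outside } U,\qquad \|\widetilde F-F\|_{C^m}\le\eta,\qquad \widetilde K\subset K,\qquad \operatorname{diam}\widetilde K\le\eta,$$
*and $x_k,\dots,x_{\widetilde k}\in K$.*

Two further features of Theorem 1 cannot be improved. If the Hessian were positive definite at $x_*$ too, Newton's method would converge to the minimizer. If $f$ were real analytic, its germ at $x_0$ would determine it, and Definition 1 would allow a method that aims directly at the minimizer.

## 5 Methods that are not uniform on quadratics

Uniformity on quadratics is used only to force the long step in item (c) of the plan. Without it we change the function at every iterate, however short the steps are. The next lemma allows this while keeping the Hessian bounded. It does not make the change small in $C^2$, which is why the function in Theorem 2 is less smooth.

**Lemma 5.** *Let $F\in C^\infty(\mathbb R^n)$ have a positive definite Hessian everywhere, with $\sup\|\nabla^2F\|<2$. Let $U$ be an open neighborhood of a point $x$, and let $\eta>0$. There is $\delta>0$ with the following property. If $\|g-\nabla F(x)\|\le\delta$ and $H$ is positive definite with $\|H\|\le\delta$, then there is $\widetilde F$, satisfying the same hypotheses as $F$, such that $\widetilde F=F$ outside $U$, $\sup|\widetilde F-F|\le\eta$, and*
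$$\widetilde F(x+y)=\widetilde F(x)+g^ty+\tfrac12y^tHy\qquad\text{for small } y.$$

## 6 A method with $n-1$ vectors

The method in Theorem 3 is meant to establish sharpness and is not intended for practical use. It stores $n-1$ linearly independent dual vectors, which never change. Let $B$ be the matrix that has them as rows, and let $g$ and $H$ denote the current gradient and Hessian. The method works in cycles $i=1,2,\dots$, and cycle $i$ has four parts.

1. Take one step along Newton's direction $-H^{-1}g$.
2. While $g\notin\operatorname{range}B^t$, step along the solution $d$ of
$$Bd=0,\qquad g^td=-1.$$
With exact line searches this happens at most once.
3. Now $g=B^tv$ for some nonzero $v\in\mathbb R^{n-1}$. Record $v$, and step along the $d$ that minimizes $d^tHd$ subject to $Bd=-v$. If $\alpha$ is the resulting step size, set $J=i+\lceil1/\alpha\rceil$.
4. While $g\notin\operatorname{range}B^t$, but at most $J$ times, step along the solution $d$ of
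$$Bd=-v,\qquad g^td=-\|v\|^2.$$

The entries of $v$ are unchanged by affine changes of variables, so they belong to the scalar data, as do the counters. All the directions are descent directions and transform as Definition 1 requires.

The direction in part 3 may be almost orthogonal to the gradient, and part 4 corrects it. The directions in part 4 are orthogonal to $g-B^tv$, the change in the gradient since the beginning of part 3. This is a version of the conjugacy condition of Hestenes and Stiefel [6].

## 7 Appendix

We prove the theorems first and then the lemmas. Fix a convex $\phi\in C^\infty(\mathbb R)$ such that
$$\phi \text{ is constant on }(-\infty,1],\qquad \phi'>0\text{ on }(1,\infty),\qquad \phi(t)=t\text{ for }t\ge2.$$
Such a function is obtained by integrating a smooth step, and it satisfies $\phi(0)<2$. We often use the formula
$$\nabla^2(\psi\circ u)=\psi'(u)\nabla^2u+\psi''(u)\nabla u\nabla u^t. \tag{5}$$

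**Proof of Theorem 1.** Let $(\nu,w)$ be a mirror of $e_0$ with $\|\nu\|=1$. By (5), the function
$$F_0(y)=\nu^t(y-x_0)+\phi(\|y-x_0\|^2)$$
and the closed unit ball $K_0$ around $x_0$ form a trap of length $k_0=0$.

Given a trap $(F_j,K_j)$ of length $k_j$, let $\eta_j=2^{-j-2}$ and let $U_j$ be the open $\eta_j$-neighborhood of $K_j$. Lemma 4, with $U=U_j$, $m=j+1$ and $\eta=\eta_j$, gives the next trap. The functions $F_j$ converge, with all their derivatives, to a convex $f\in C^\infty(\mathbb R^n)$. It equals $F_0$ outside a bounded set, so its level sets are compact.

The nested sets $K_j$ shrink to a point $x_*$. Since $x_k\in K_j$ for $k\ge k_j$, we have $x_k\to x_*$. Since $x_*\in K_0$,
$$\|\nabla f(x_*)-\nu\|\le\sum_j\eta_j=\tfrac12,$$
and hence $\nabla f(x_*)\ne0$.

Every $y\neq x_*$ has a neighborhood that is disjoint from $U_j$ for all large $j$. On that neighborhood $f=F_j$ for large $j$, and $y\notin K_j$. This proves (b), and (b) implies strict convexity.

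Finally, $x_k\notin K_j$ when $k_j>k$, so no iterate equals $x_*$. Therefore $f=F_j$ near both $x_k$ and $x_{k+1}$ when $j$ is large. It follows that (1), (2) and $\nabla f(x_{k+1})^td_k=0$ hold for $f$. By strict convexity the exact step sizes are unique, so the $x_k$ are the iterates of the method on $f$. □

**Proof of Theorem 2.** Let $(\nu_0,w_0)$ be a mirror of $e_0$ with $\|\nu_0\|=1$. Put
$$z=x_0-4\nu_0,\qquad F_0(y)=\tfrac12\|y-z\|^2,\qquad \Omega=\{F_0\le10\},\qquad d_{-1}=0.$$
We construct functions $F_k$, each satisfying the hypotheses of Lemma 5, with the following properties.

(i) The first $k$ iterations on $F_k$ lead to $(x_k,e_k)$, and they extend the iterations already constructed.

(ii) For $i<k$ there is a closed ball $V_i$ around $x_i$ on which $F_k=F_{i+1}$ is a strictly convex quadratic and $F_k>F_k(x_k)$.

(iii) The memory $e_k$ has a mirror $(\nu_k,w_k)$ with $\nu_k^td_{k-1}=0$.

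(iv) $\sup|F_k-F_0|<1$ and $\max_\Omega|\lambda_k-\lambda_0|<1$, where $\lambda_k(y)=\nu_k^t(y-x_k)$.

These hold for $k=0$. Suppose they hold for $k$. Since $F_k(x_k)\le F_k(x_0)$ and $F_0(x_0)=8$, property (iv) gives $x_k\in\Omega$, and then $|\lambda_0(x_k)|<1$. As $\lambda_0(z)=-4$, we obtain
$$3\le\|x_k-z\|\le5. \tag{6}$$
In particular $F_k(x_k)>F_k(z)$, so $\bar g=\nabla F_k(x_k)$ is not zero.

Apply Lemma 2 to $e_k$, $(\nu_k,w_k)$ and $d_{k-1}$, and let $W=\operatorname{span}(\omega,w_k)$. The dual vectors in $e_k$ vanish on $W$. We choose a vector $g$ and a mirror $(\nu,w)$ in one of three ways.

* If $\bar g$ vanishes on $W$, take $g=\bar g$ and $(\nu,w)=(\nu_k,w_k)$.
* If $\bar g^t\omega\ne0$, take $g=\bar g$ and $\nu=\nu_k$.
* If $\bar g^t\omega=0$ and $\bar g^tw_k\ne0$, take $(g,\nu)=(\bar g+\epsilon\xi,\nu_k)$ in case (A) and $(g,\nu)=(\bar g,\nu_k-\epsilon\xi)$ in case (B), with $\epsilon>0$ small.

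In the last two situations $g$ and $\nu$ are independent linear forms on $W$, and we take $w\in W$ with $g^tw=0$ and $\nu^tw=1$. In all three, $(\nu,w)$ is a mirror of $e_k$,
$$g^tw=g^td_{k-1}=0,$$
and $(g,\nu)$ is as close as we wish to $(\bar g,\nu_k)$. In particular we may assume that $g\neq0$.

Let $R$ be the reflection of $(\nu,w)$, and let $H$ be a small positive multiple of $I+R^tR$, so that $R^tHR=H$. Apply Lemma 5 at $x_k$, in a neighborhood disjoint from $V_0,\dots,V_{k-1}$, and call the result $F_{k+1}$. Choose $\eta\le2^{-k}$ so small that $\sup|F_{k+1}-F_0|<1$ and $F_{k+1}>F_{k+1}(x_k)$ on these balls. Here $\eta$ is chosen first, then $\epsilon$, and then $H$.

The earlier iterations are preserved, because $g^td_{k-1}=0$. The pair $(\nu,w)$ is a mirror of $F_{k+1}$ at $x_k$. Perform one more iteration. By Lemma 1, property (iii) holds with $(\nu_{k+1},w_{k+1})=(\nu,w)$. Since $\nu^td_k=0$,
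$$\lambda_{k+1}(y)-\lambda_k(y)=(\nu-\nu_k)^t(y-x_k),$$
so (iv) holds if $\epsilon$ is small. Finally, $F_{k+1}(x_{k+1})<F_{k+1}(x_k)$, so a small ball $V_k$ satisfies (ii). This completes the induction.

The $F_k$ converge uniformly to a function $f$ with $|f-F_0|\le1$, whose level sets are therefore compact. Both $f$ and $\|y\|^2-f(y)$ are convex, so $f$ has a $2$-Lipschitz gradient. On $V_k$ we have $f=F_{k+1}$. Hence the $x_k$ are the iterates on $f$, and each line minimizer is unique. By (6) and convexity,
$$5\|\nabla f(x_k)\|\ge f(x_k)-f(z)\ge\tfrac92-2=\tfrac52. \qquad\square$$

**Proof of Theorem 3.** By invariance we may assume that $By=(y_1,\dots,y_{n-1})$. Let $w$ be the last coordinate vector, so that $g\in\operatorname{range}B^t$ if and only if $g^tw=0$. In a given cycle, let $z_0$ be the point at which part 3 starts. Let $z_1,z_2,\dots$ be the points produced by parts 3 and 4, and let $\gamma_j$ be the gradient at $z_j$.

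*Quadratics.* Suppose part 3 is executed on a strictly convex quadratic, with direction $d$, and is followed by a step of part 4, with direction $\hat d$. Then $(\gamma_1-\gamma_0)^t\hat d=0$, so $d$ and $\hat d$ are conjugate, and $\gamma_2$ is orthogonal to both. Their difference is a multiple of $w$, and it is not zero because $\gamma_1^td=0\ne\gamma_1^t\hat d$. Thus $\gamma_2^tw=0$ and the cycle ends. The following Newton step finds the minimizer.

Consequently a run on a quadratic terminates within four steps, unless it starts in part 4. In that case the stored counter bounds the number of steps before the next Newton step. The method is therefore uniform on quadratics.

*Two estimates.* Now consider an infinite run on a function $f$ as in the theorem. Let $\Omega=\{f\le f(x_0)\}$ and let $\Lambda$ be its diameter. Let $L\ge2\max_\Omega\|\nabla f\|$ be a Lipschitz constant for $\nabla f$ on the closed $1$-neighborhood of $\Omega$. For $x,y\in\Omega$ we have the standard inequality
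$$\|\nabla f(x)-\nabla f(y)\|^2\le2L\left(f(x)-f(y)+\nabla f(y)^t(y-x)\right). \tag{7}$$
To obtain it, note that $h(u)=f(u)-\nabla f(y)^tu$ is minimized at $y$, so that
$$h(y)\le h\big(x-\nabla h(x)/L\big)\le h(x)-\|\nabla h(x)\|^2/(2L).$$

Write $g_k=\nabla f(x_k)$ and $f_\infty=\lim f(x_k)$. By (7) and the exact line searches,
$$\frac{|g_k^td_k|}{\|d_k\|}\le\|g_{k+1}-g_k\|\le\sqrt{2L\big(f(x_k)-f(x_{k+1})\big)}\longrightarrow0. \tag{8}$$

*Convergence.* Suppose that $f_\infty>\min f$. Then $\|g_k\|\ge\mu$ for some $\mu>0$. Each cycle is finite, so there are infinitely many cycles. In cycle $i$, put
$$c=\|\gamma_0\|\ge\mu,\qquad u=\gamma_0/c,\qquad c_j=\gamma_j^tu,\qquad \sigma_j=\gamma_j^tw.$$
The vectors $u$ and $w$ are orthonormal. The direction from $z_j$ to $z_{j+1}$ has the form $c(t_jw-u)$, and its product with $\gamma_j$ is $-c^2$. Together with the exact line search, this gives
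$$\sigma_jt_j=c_j-c,\qquad \sigma_{j+1}t_j=c_{j+1}. \tag{9}$$
For these steps the left side of (8) is $c/\sqrt{1+t_j^2}$. Since the $c_j$ are bounded, we conclude that
$$\min_j|t_j|\to\infty\quad\text{and}\quad\max_j|\sigma_{j+1}|\to0\qquad\text{as } i\to\infty. \tag{10}$$

We claim that, for large $i$, the inequality $|c_j-c|\le c/3$ holds throughout the cycle. It holds for $j=0$. If it holds for $j$, then (8) gives $c_{j+1}>0$. Moreover,
$$z_{j+1}-z_0=-\lambda u+\tau w\qquad\text{with }\lambda>0\text{ and }|\tau|\le\Lambda.$$
Applying (7) with $x=z_0$ and $y=z_{j+1}$, and discarding the negative term $-\lambda c_{j+1}$, we get
$$\|\gamma_{j+1}-\gamma_0\|^2\le2L\left(f(z_0)-f_\infty+\Lambda|\sigma_{j+1}|\right).$$
By (10), the right side is at most $(\mu/3)^2$ for large $i$, uniformly in $j$. This proves the claim.

The claim and (9) show that $\sigma_{j+1}\ne0$, so part 4 performs all its $J$ steps. They also give
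$$|t_{j+1}|=\frac{|c_{j+1}-c|}{c_{j+1}}\,|t_j|\le\frac{|t_j|}2.$$
Since $z_0,z_1\in\Omega$, the step size $\alpha$ in part 3 satisfies $\alpha c|t_0|\le\Lambda$. Therefore
$$|t_J|\le2^{-i}\,\frac{2^{-1/\alpha}}{\alpha}\,\frac\Lambda\mu\le2^{-i}\frac\Lambda\mu,$$
which contradicts (10). Hence $f_\infty=\min f$. Applying (7) with $y$ a minimizer gives $g_k\to0$. □

**Proof of Lemma 1.** We have $R^{-1}=R$. A primal vector $a$ is fixed by $R$ if and only if $\nu^ta=0$. A dual vector $b$ is fixed by $R^{-t}=I-2\nu w^t$ if and only if $b^tw=0$. Thus $\Phi(y)=x+R(y-x)$ fixes $x$, $e$ and the germ of $f$. By item 3 of Definition 1, $R$ fixes the direction and $\Phi$ fixes the new memory. □

**Proof of Lemma 2.** The vectors orthogonal to $\nu$ and to all the $b_i$ form a space of dimension at least $n-1-q$.

If $q\le n-3$, choose in this space an $\omega$ that is not a multiple of $d$. Since $\nu^tw=1$ and $\nu^t\omega=\nu^td=0$, we have $\omega\notin\operatorname{span}(w,d)$. Hence some $\xi$ satisfies (3) and (A).

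Otherwise Definition 2 gives $q=n-2$ and $p=0$, which is (B). Choose any nonzero $\omega$ in the space above. It is not a multiple of $w$, so some $\xi$ satisfies (3). □

**Proof of Lemma 3.** Suppose the quadratic part of $P_\epsilon$ vanishes at $y$. Then $y\in\operatorname{span}(\omega,w)$ and $\nu_\epsilon^ty=g_\epsilon^ty=0$. As $\epsilon>0$, this gives $\xi^ty=\nu^ty=0$, and (3) yields $y=0$. Equation (4) gives $\nabla Q_\epsilon(0)=g_\epsilon$. This vector is $\nu+\epsilon\xi$ in case (A) and $\nu$ in case (B), so it is orthogonal to $d$. This proves (a).

In both cases, (3) gives
$$\nu_\epsilon^tw_\epsilon=1,\qquad g_\epsilon^tw_\epsilon=0,\qquad b_i^tw_\epsilon=0,\qquad \Pi w_\epsilon=0.$$
Primal vectors are present only in case (A), where $\nu_\epsilon=\nu$. So $(\nu_\epsilon,w_\epsilon)$ is a mirror of $e$. Its reflection $R$ preserves $g_\epsilon^ty$ and $\Pi y$, and it changes the sign of $\nu_\epsilon^ty$. Since the linear part of $Q_\epsilon$ is $g_\epsilon^ty$, we have $Q_\epsilon\circ R=Q_\epsilon$. As $R$ fixes $\nu_\epsilon^\perp$ pointwise, (b) follows.

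Finally, suppose $P_0$ is constant on a segment in $\nu^\perp$ with direction $s\neq0$. On this hyperplane $P_0(y)=\xi^ty+\|\Pi y\|^2/2$. The second derivative along the segment vanishes, so $\Pi s=0$, and then $s$ is a multiple of $\omega$. The first derivative is therefore $\xi^ts\ne0$, a contradiction. □

**Proof of Lemma 4.** To simplify the formulae, place the origin at $x_k$ and write $C=F(0)$. Let $B_s$ denote the closed ball of radius $s$ around the origin. Take the troughs (4) associated with $e_k$, the mirror $(\nu,w)$ of the trap, and $d=d_{k-1}$, with $d=0$ if $k=0$. This is allowed because the last line search gives $\nu^td=0$.

We fix the following objects before choosing $\epsilon$.

* The numbers $N$ and $\theta$ that Definition 3 assigns to $(x_k,e_k)$.
* A radius $r\in(0,\eta/4]$ with $B_{2r}\subset K$, and $\rho=r/N$.
* A function $\chi\in C_c^\infty(U)$ that equals $1$ on an open set $V\supset K$ and vanishes near $x_0,\dots,x_{k-1}$.
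* A constant $M>0$ so large that
$$T_\epsilon(y)=P_\epsilon(y)+M\left(\phi(\|y\|^2/r^2)-\phi(0)\right)$$
is positive on the boundary of $B_{2r}$ for all $\epsilon\in[0,1]$.

Note that $T_\epsilon=P_\epsilon$ on $B_r$, and that $\nabla^2T_\epsilon$ is positive definite for $\epsilon>0$.

*Bending.* Define
$$G(y)=F(y)+\chi(y)\left((\nu_\epsilon-\nu)^ty+\epsilon T_\epsilon(y)\right).$$
The difference $G-F$ is $O(\epsilon)$ in each $C^j$ norm. On $V$ we have $\nabla^2G=\nabla^2F+\epsilon\nabla^2T_\epsilon$. On the compact set $\operatorname{supp}\chi\setminus V$, the Hessian of $F$ is uniformly positive definite. Hence $\nabla^2G$ is positive definite everywhere when $\epsilon>0$ is small. Also,
$$G(y)=C+\nu_\epsilon^ty+\epsilon T_\epsilon(y)\ \text{ on }B_{2r},\qquad G=C+Q_\epsilon\ \text{ on }B_r.$$

*Finding a long step.* Run the method on the quadratic $C+Q_\epsilon$ from $y_0=0$ with memory $e_k$, and call its iterates $y_l$. By Lemmas 1 and 3, they all lie in $\nu_\epsilon^\perp$, and $(\nu_\epsilon,w_\epsilon)$ remains a mirror of the memory. On this hyperplane $Q_\epsilon=\epsilon P_\epsilon$, so the values $P_\epsilon(y_l)$ decrease.

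As $\epsilon\to0$, the functions $Q_\epsilon$ stay uniformly bounded on $B_r$, whereas
$$-\min Q_\epsilon\ge\frac{\|g_\epsilon\|^2}{2\epsilon\|\nabla^2P_\epsilon\|}\longrightarrow\infty .$$
Since $Q_\epsilon(y_N)\le\theta\min Q_\epsilon$, we have $y_N\notin B_r$ for small $\epsilon$. There is thus a first index $i<N$ with $\|y_{i+1}-y_i\|\ge\rho$, and $\|y_l\|\le r-\rho$ for $l\le i$.

Let $S$ be the segment of length $\rho$ that starts at $y_i$ and points towards $y_{i+1}$. It lies in $B_r\cap\nu_\epsilon^\perp$, and $P_\epsilon$ decreases along it. Let $\bar x$ be its midpoint, and put
$$\bar t=P_\epsilon(\bar x),\qquad h=\tfrac16\left(P_\epsilon(y_i)-\bar t\right).$$
By convexity, the oscillation of $P_\epsilon$ on $S$ is at most $12h$.

There is $h_0>0$ such that $h\ge h_0$ for all small $\epsilon$. Otherwise, along a sequence $\epsilon\to0$, the segments $S$ would converge to a segment of length $\rho$ in $\nu^\perp$ on which $P_0$ is constant, contrary to Lemma 3. Both $h$ and $\bar t$ are also bounded.

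*Flattening.* Let
$$\psi(t)=\bar t+h\,\phi\big((t-\bar t)/h\big).$$
Then $\psi(t)=t$ for $t\ge\bar t+2h$, and $\bar t+2h<P_\epsilon(y_i)\le0$. Define
$$\widetilde F(y)=\begin{cases}C+\nu_\epsilon^ty+\epsilon\,\psi(T_\epsilon(y))&\text{for }y\in B_{2r},\\ G(y)&\text{otherwise,}\end{cases}
\qquad \widetilde K=\{y\in B_{2r}:T_\epsilon(y)\le\bar t+h\}.$$
Since $T_\epsilon>0$ on the boundary of $B_{2r}$, we have $\widetilde F=G$ near that boundary, and $\widetilde F$ is $C^\infty$. It is affine on $\widetilde K$, with gradient $\nu_\epsilon$. By (5), it is convex and its Hessian is positive definite outside $\widetilde K$. The point $\bar x$ is interior to $\widetilde K$.

Because $h\ge h_0$, the function $\psi\circ T_\epsilon$ and each of its derivatives are bounded on $B_{2r}$ independently of $\epsilon$. Hence $\|\widetilde F-F\|_{C^m}=O(\epsilon)$, which is at most $\eta$ for small $\epsilon$. We also have $\widetilde F=F$ outside $U$, $\widetilde K\subset B_{2r}\subset K$, and $\operatorname{diam}\widetilde K\le\eta$.

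*Checking the iterations.* Near $x_0,\dots,x_{k-1}$ we have $\widetilde F=F$. The points $y_0,\dots,y_i$ are interior to $B_r$ and satisfy $T_\epsilon(y_l)\ge\bar t+6h$. So they lie outside $\widetilde K$, and $\widetilde F=C+Q_\epsilon$ near them. In particular,
$$\widetilde F(x_k)=F(x_k)\qquad\text{and}\qquad\nabla\widetilde F(x_k)^td=g_\epsilon^td=0.$$
The first $k$ iterations therefore remain valid on $\widetilde F$, and they still satisfy (2).

We continue them with $x_{k+l}=y_l$ for $l\le i$. These are exact steps on a quadratic, so they satisfy (2) with equality. Finally, we set $\widetilde k=k+i+1$ and $x_{\widetilde k}=\bar x$. This last step follows the direction chosen by the method at $y_i$. It is exact for $\widetilde F$, because $\nabla\widetilde F(\bar x)=\nu_\epsilon$ is orthogonal to $S$. Lemma 1 holds for every step size, so $(\nu_\epsilon,w_\epsilon)$ is a mirror of $e_{\widetilde k}$.

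It remains to check (2) for the last step. The point $\bar x$ is at most halfway from $y_i$ to the minimizer of $Q_\epsilon$ on the search line. Therefore
$$6\epsilon h=Q_\epsilon(y_i)-Q_\epsilon(\bar x)\ge\tfrac34\,|\nabla Q_\epsilon(y_i)^t(\bar x-y_i)|.$$
Since $\phi(0)<2$,
$$\widetilde F(y_i)-\widetilde F(\bar x)=\epsilon h\,(6-\phi(0))\ge4\epsilon h\ge\tfrac12\,|\nabla\widetilde F(y_i)^t(\bar x-y_i)|.$$
Thus $(\widetilde F,\widetilde K)$ is a trap, and all the new iterates lie in $B_r\subset K$. □

**Proof of Lemma 5.** Let $L=\sup\|\nabla^2F\|$, let $\ell$ be the affine function tangent to $F$ at $x$, and let $u=F-\ell$. Then $u\ge0$ and $\|\nabla u\|^2\le2Lu$. The compact sets $\{u\le t\}$ shrink to $x$ as $t\to0$, so we can choose $t_1\in(0,\eta/2]$ with $\{u\le t_1\}\subset U$.

For $\kappa>0$, define $\psi$ on $(0,\infty)$ by
$$\psi(t_1)=t_1,\qquad \psi'(t)=\phi'\big(2+\kappa\log(t/t_1)\big).$$
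This function is constant for $t\le t_0=t_1\exp(-1/\kappa)$, and we extend it by the same constant to $t\le0$. It is smooth and convex, and $\psi(t)=t$ for $t\ge t_1$. For $t\ge0$ it satisfies
$$0\le\psi(t)-t\le t_1,\qquad t\,\psi''(t)\le\kappa\max\phi''.$$

The function $G=\ell+\psi\circ u$ equals $F$ outside $U$, and it is affine on the compact neighborhood $K=\{u\le t_0\}$ of $x$. By (5), it is convex, its Hessian is positive definite outside $K$, and
$$\sup\|\nabla^2G\|\le L\,(1+2\kappa\max\phi'').$$
Choose $\kappa$ so that this bound is less than $2$.

Take $\chi\in C_c^\infty(U)$ equal to $1$ on an open set $V\supset K$, and put
$$\widetilde F(y)=G(y)+\chi(y)\left((g-\nabla F(x))^t(y-x)+\tfrac12(y-x)^tH(y-x)\right).$$
This function has the required form near $x$, and $\|\widetilde F-G\|_{C^2}=O(\delta)$. On $V$ its Hessian is $\nabla^2G+H$, which is positive definite. On the compact set $\operatorname{supp}\chi\setminus V$, the Hessian of $G$ is uniformly positive definite. All the conclusions follow when $\delta$ is small. □

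## REFERENCES

[1] M. Blanchard, J. Zhang and P. Jaillet, Quadratic memory is necessary for optimal query complexity in convex optimization: center-of-mass is Pareto-optimal. arXiv:2302.04963 (2023).

[2] J. Bolte and E. Pauwels, Curiosities and counterexamples in smooth convex optimization. arXiv:2001.07999 (2020).

[3] Y.-H. Dai, A perfect example for the BFGS method. Math. Program., **138** (2013), 501–530.

[4] Y.-H. Dai, F. Jarre and F. Lieder, On the existence of affine invariant descent directions. Optim. Methods Softw., **35** (2020), 938–954.

[5] R. Diao, Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants. arXiv:2609.09686 (2026).

[6] M.R. Hestenes and E. Stiefel, Methods of conjugate gradients for solving linear systems. J. Res. Nat. Bur. Standards, **49** (1952), 409–436.

[7] F. Jarre and Ph.L. Toint, Simple examples for the failure of Newton's method with line search for strictly convex minimization. Math. Program., **158** (2016), 23–34.

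[8] A. Marsden, V. Sharan, A. Sidford and G. Valiant, Efficient convex optimization requires superlinear memory. arXiv:2203.15260 (2022).

[9] W.F. Mascarenhas, On the divergence of line search methods. Comput. Appl. Math., **26** (2007), 129–169.

[10] W.F. Mascarenhas, Newton's iterates can converge to non-stationary points. Math. Program., **112** (2008), 327–334.

[11] W.F. Mascarenhas, The divergence of the BFGS and Gauss Newton methods. Math. Program., **147** (2014), 253–276.

[12] A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, New York, 1983.

[13] Y.-S. Niu, A. Sheshmani and S.-T. Yau, Yau's affine normal descent: algorithmic framework and convergence analysis. arXiv:2603.28448 (2026).

[14] M.J.D. Powell, Some global convergence properties of a variable metric algorithm for minimization without exact line searches. In: *Nonlinear Programming*, SIAM-AMS Proceedings **9** (1976), 53–72.
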